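# The peaks of the level density of a diffusing complex Wishart matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a complex $(N+\nu)\times N$ matrix, $\nu\ge0$, whose entries perform independent Brownian motions of equal variance from arbitrary initial values. We prove that, for every $N$ and every positive time, the supremum of the mean density of singular values is largest for the zero initial condition. The same holds for the eigenvalues of the associated Wishart matrix. This gives the best constant in the corresponding Wegner estimates. The proof rests on exact relations between the average characteristic polynomial and the average inverse characteristic polynomial. Their product is the Jacobian of a finite $N$ version of the map defined by the complex characteristics, and this map is injective off the positive axis. The zeros of the first average interlace those of the discontinuity of the second, when the latter is computed with one more row. For a diffusing complex Hermitian matrix, the level density has exactly $N$ local maxima, located at the zeros of the average characteristic polynomial, and none exceeds the highest peak of the GUE density.

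## I. Introduction

Blaizot, Nowak and Warchoł [1] have described the spectrum of a diffusing complex Wishart matrix in the language of fluid dynamics. For large matrices the resolvent obeys an equation of the Burgers type, and the edges of the spectrum are the "pre-shocks" at which its complex characteristics focus. At finite size $N$, the averages of the characteristic polynomial and of its inverse are governed by exact linear equations, and the pre-shocks give way to oscillations. The equation for the polynomial was extended to arbitrary initial conditions in [2], and both averages were treated for Hermitian matrices in [3]. The level density oscillates too, but in [1] it is analyzed only at large $N$.

In this paper, we ask what the two averages say about the oscillations of the exact level density. Where are its peaks, and which initial condition makes them highest? We find that no initial condition produces a higher peak than the zero matrix studied in [1]. The positions are given by the zeros of the average characteristic polynomial. For Hermitian matrices these zeros are the peaks of the density itself. For Wishart matrices they give the peaks of an explicit combination of the densities of two neighboring ensembles.

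Bounds on the density that are uniform in the initial matrix are known as Wegner estimates. For a Hermitian matrix perturbed by the GUE, Pchelin and, by another method, Aizenman, Peled, Schenker, Shamis and Sodin obtained such a bound up to an unspecified factor. Results of Shcherbina give the asymptotically sharp constant when the initial matrices are bounded (see [4] for all three). For singular values, the comparison theorem of Śniady gives sharp bounds for intervals that start at the origin [5]. We obtain the best constant over all intervals, at every $N$. As for the positions, Brézin and Hikami observed that the derivative of the Hermitian density factorizes [6]. To identify the maxima one needs to know that the zeros of the two factors interlace. These factors are a multiple orthogonal polynomial of type II and a function of type I, whereas the interlacing theorems known to us compare two objects of the same type [7].

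We start by collecting the formulas and sign properties of the two averages. We then construct the characteristics at finite $N$, which also gives an exact equation for the level density. Next we locate the peaks and bound their height, and we end with the Hermitian case. The more technical steps are in the Appendix.

## II. Diffusion from an arbitrary initial matrix

### A. The two averages and the level density

Let $K(t)$ be an $(N+\nu)\times N$ matrix, with $\nu\ge0$ an integer, whose entries are independent complex Brownian motions with $\langle|K_{ij}(t)-K_{ij}(0)|^2\rangle=t$. The time $\tau$ of [1] equals $(N+\nu)t$. We put $L=K^\dagger K$. The matrix $K(0)$ is deterministic, and $a=(a_1,\dots,a_N)$ is the list of eigenvalues of $L(0)$.

The mean density of eigenvalues of $L(t)$, normalized to $N$, is $\rho^\nu_a(x)$. That of the singular values of $K(t)$ is $\varrho_a^\nu(s)=2s\rho_a^\nu(s^2)$. The two averages are
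$$
M^\nu_a(z)=\langle\det(z-L)\rangle,\qquad \Theta^\nu_a(z)=\langle\det(z-L)^{-1}\rangle .
$$
We drop indices that do not vary, and a prime is a derivative in $x$ or $z$. The list $a\cup b$ is $a$ with the entry $b$ appended, and $a\setminus j$ is $a$ without its $j$th entry. We write $p_a(y)=\prod_j(y-a_j)$, and $f[a]$ for the divided difference of $f$ at the points of $a$, repetitions being allowed.

The operator $\mathcal L_\nu=x\partial_x^2+(\nu+1)\partial_x$ generates a diffusion with transition density
$$
k_\nu(y,x)=\frac{x^\nu e^{-(x+y)/t}}{t^{\nu+1}}\sum_{m\ge0}\frac{(xy/t^2)^m}{m!\,\Gamma(m+\nu+1)} .
$$
Thus $\int_0^\infty k_\nu(y,x)f(x)\,dx=(e^{t\mathcal L_\nu}f)(y)$ for polynomials $f$. The eigenvalues of $L$ are $N$ such diffusions conditioned not to collide [8]. They form a biorthogonal ensemble, for which the following formulas are known [2,9,10]:
$$
M_a^\nu=e^{-t\mathcal L_\nu}p_a,\qquad
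\Theta^\nu_a(z)=\int_0^\infty\frac{Q^\nu_a(x)}{z-x}\,dx,\qquad Q^\nu_a(x)=k_\nu(\cdot,x)[a], \tag{1}
$$
$$
\rho_a=\sum_{n=1}^N M_{a_1,\dots,a_{n-1}}\,Q_{a_1,\dots,a_n}. \tag{2}
$$
Here $M_\emptyset=1$, and we set $Q_\emptyset=\rho_\emptyset=0$. In the Appendix, Eq. (1) also serves as a definition for real $\nu>-1$.

Since $\int fQ_a=(e^{t\mathcal L}f)[a]$, the function $Q_a$ is orthogonal to polynomials of degree at most $N-2$, and $\int x^{N-1}Q_a=1$. For a polynomial $f=f_Nx^N+\dots+f_0$ it follows that
$$
f(z)\Theta_a(z)=f_N+\int_0^\infty\frac{f(x)Q_a(x)}{z-x}\,dx. \tag{3}
$$
The density is symmetric in the $a_j$, so Eq. (2) gives, for each $j$,
$$
\rho_a=\rho_{a\setminus j}+M_{a\setminus j}Q_a,\qquad \partial_{a_j}\rho_a=M_{a\setminus j}\,Q_{a\cup a_j}. \tag{4}
$$
For $a=0$, the function $Q_a$ is a positive multiple of $x^\nu e^{-x/t}M_{a\setminus j}$, and Eq. (2) is the Laguerre density
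$$
\rho_0(x)=\frac1t\Big(\frac xt\Big)^{\nu}e^{-x/t}\sum_{n=0}^{N-1}\frac{n!}{(n+\nu)!}\,L^\nu_n(x/t)^2 . \tag{5}
$$

### B. Adding a row or an eigenvalue

By scaling we may take $t=1$, and we do so in all formulas where $t$ is not displayed. From the series for $k_\nu$ one checks that
$$
k_{\nu+1}=(1+\partial_y)k_\nu,\qquad xk_\nu=(y+y\partial_y+\nu+1)k_{\nu+1}, \tag{6}
$$
$$
k_\nu=(1+\partial_x)k_{\nu+1},\qquad yk_{\nu+1}=(x+x\partial_x-\nu)k_\nu . \tag{7}
$$
Integrating Eq. (7) by parts against polynomials gives
$$
M_a^{\nu+1}=(1-\partial_x)M_a^\nu,\qquad M^\nu_{a\cup b}=(x-x\partial_x-\nu-1)M_a^{\nu+1}-bM_a^\nu . \tag{8}
$$
Taking divided differences in Eqs. (7) and (6) gives
$$
Q_a^\nu=(1+\partial_x)Q_a^{\nu+1},\qquad Q_a^{\nu+1}=(x+x\partial_x-\nu)Q^\nu_{a\cup b}-bQ^{\nu+1}_{a\cup b}, \tag{9}
$$
$$
Q^{\nu+1}_a=Q^\nu_a+\sum_jQ^\nu_{a\cup a_j}. \tag{10}
$$
For nonempty $a$, Eqs. (9) and (10) also hold with $\Theta$ and $z$ in place of $Q$ and $x$. This follows from Eq. (3) and an integration by parts, since $Q^{\nu+1}$ and $xQ^\nu$ vanish at the origin.

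Finally, for fixed $x$, define $\ell_\nu(f)=(e^{-\mathcal L_\nu}f)(x)$ on polynomials $f(y)$, so that $M^\nu_a(x)=\ell_\nu(p_a)$. Integrating Eq. (6) against polynomials gives
$$
\ell_{\nu+1}\big((1+\partial_y)f\big)=\ell_\nu(f),\qquad \ell_\nu\big((y+y\partial_y+\nu+1)f\big)=x\,\ell_{\nu+1}(f). \tag{11}
$$

### C. Sign properties

Let $\mathbb H$ be the upper half plane together with $(0,\infty)$. On $(0,\infty)$ we take boundary values from above. They exist because $Q_a$ is analytic there, and $\operatorname{Im}\Theta_a=-\pi Q_a$. The following two lemmas, for $N\ge1$, are proved in the Appendix.

**Lemma 1.** *The function $Q_a^\nu$ has exactly $N-1$ positive zeros, all simple. The polynomial $M^\nu_a$ has $N$ simple positive zeros. At each zero of $M_a^\nu$, both $M^\nu_{a\setminus j}$ and $M^{\nu+1}_{a\setminus j}$ are nonzero and have the sign of $(M_a^\nu)'$.*

**Lemma 2.** *Let $b\ge0$.*

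*(i) On $\mathbb H$, $\Theta^\nu_a\neq0$ and $\operatorname{Im}(\Theta^\nu_{a\cup b}/\Theta^\nu_a)<0$.*

*(ii) The function $-\Theta_a'/\Theta_a$ is the Cauchy transform of a positive measure of mass $N$ on $[0,\infty)$.*

*(iii) On $\mathbb H$, $\operatorname{Im}(\Theta^\nu_{a\cup b}/\Theta^{\nu+1}_a)\le0$.*

## III. Complex characteristics at finite $N$

### A. An exact equation for the level density

Let $\mathcal A=x-\nu-1-2x\partial_x+\mathcal L_\nu$, and let a star denote the formal adjoint. Equations (8) and (9) give
$$
M_{a\cup b}=(\mathcal A-b)M_a,\qquad Q_a=(\mathcal A^*-b)Q_{a\cup b}.
$$
Write the $n$th term of Eq. (2) as $fg$, with $f=M_{a_1,\dots,a_{n-1}}$ and $g=Q_{a_1,\dots,a_n}$. We have $\partial_tf=-\mathcal Lf$ and $\partial_tg=\mathcal L^*g$. Appending $a_n$ therefore changes the product $MQ$ by
$$
g\mathcal Af-f\mathcal A^*g=-2(xfg)'-\partial_t(fg).
$$
Summing over $n$ and restoring $t$, we obtain
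$$
t^2\partial_t\rho+2t\,(x\rho)'=-MQ. \tag{12}
$$
The density is homogeneous of degree $-1$ in $(x,a,t)$. At $t=1$, Eq. (12) can thus be written
$$
(x\rho)'=-MQ+\sum_ja_j\partial_{a_j}\rho . \tag{13}
$$
These are Wishart counterparts of the factorization in [6]. A related factorization is known for the limiting hard edge Pearcey kernel [11].

### B. The characteristic map

For the unnormalized resolvent $G$, the large $N$ equation of [1] is $\partial_tG+\partial_z(zG^2+\nu G)=0$. Its characteristics obey $\dot z=\nu+2zG$ and $\dot G=-G^2$. The one that reaches $z$ at time $t$ starts from $z_0=z(1-tG)^2-\nu t(1-tG)$, and pre-shocks occur where $dz_0/dz$ is infinite. At finite $N$ we average this expression:
$$
\omega(z,t)=\big\langle z(1-t\mathcal G)^2-\nu t(1-t\mathcal G)\big\rangle,\qquad \mathcal G=\operatorname{Tr}\frac1{z-L(t)} .
$$

**Theorem 1.** *For every initial condition and $t>0$, we have on $\mathbb C\setminus[0,\infty)$*
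$$
\partial_z\omega=M\Theta,\qquad \partial_t\omega+v\,\partial_z\omega=0,\qquad v=\nu+z\Big(\frac{M'}M-\frac{\Theta'}\Theta\Big). \tag{14}
$$
*The map $z\mapsto\omega(z,t)$ is injective on this domain. The boundary values of $\partial_z\omega$ on $(0,\infty)$ are finite, and vanish exactly at the zeros of $M$.*

*Proof.* Apply the generator of the eigenvalues,
$$
\sum_i\Big[\lambda_i\partial_i^2+\Big(\nu+1+\sum_{j\ne i}\frac{2\lambda_i}{\lambda_i-\lambda_j}\Big)\partial_i\Big],
$$
to $\mathcal G$, and symmetrize the double sum. The result is $\partial_t\langle\mathcal G\rangle=-\partial_z\langle z\mathcal G^2+\nu\mathcal G\rangle$. Hence
$$
\partial_z\omega=1-2t\,\partial_z\langle z\mathcal G\rangle-t^2\partial_t\langle\mathcal G\rangle=1+\int_0^\infty\frac{MQ}{z-x}\,dx=M\Theta,
$$
by Eqs. (12) and (3). The statement on boundary values follows from Lemma 2(i).

Applying $\mathcal L_\nu$ to $1/(z-x)$ shows that $\partial_t\Theta=z\Theta''+(1-\nu)\Theta'$. Together with $\partial_tM=-\mathcal L_\nu M$, this gives $\partial_t(M\Theta)=-\partial_z(vM\Theta)$. Thus $\partial_t\omega+v\partial_z\omega$ does not depend on $z$. As $z\to-\infty$, uniformly for bounded $t$, we have $\omega-z\to-(2N+\nu)t$ and $vM\Theta\to2N+\nu$. The integral of $\partial_t\omega+v\partial_z\omega$ over any time interval therefore vanishes, which proves Eq. (14).

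By Lemmas 1 and 2(ii), $v=\nu+\int z\,d\sigma(x)/(z-x)$ for a positive measure $\sigma$ of mass $2N$ on $[0,\infty)$. In the upper half plane we then have $\operatorname{Im}v\le0$ and $|v|\le\nu+2N|z|/\operatorname{Im}z$. Moreover $v$ is holomorphic in $z$ and continuous down to time zero.

Solve $\dot\zeta=v$ backward from $\zeta(t)=z$. The imaginary part cannot decrease and the velocity grows at most linearly, so the solution reaches time zero. By Eq. (14), $\omega(z,t)=\zeta(0)$. Uniqueness of solutions shows that $\omega$ maps the upper half plane injectively into itself. The lower half plane follows by conjugation. On the negative axis $\omega$ is real and $\partial_z\omega=M\Theta>0$. ∎

This is a finite $N$ analogue of the conformal map found by Biane for free convolution with a semicircle law [12]. The injectivity argument is the usual one for Loewner chains. The velocity $v$ is built from the two Cole–Hopf transforms in the same way as Nelson's current velocity [13].

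## IV. The peaks of the level density

### A. Their positions

The following identity is used both here and in the bound on the heights.

**Lemma 3.** *Fix $x$. Let $h_0(y),h_1(y)$ be smooth near the points of $a$ and satisfy Eq. (6) in place of $k_\nu,k_{\nu+1}$. Then*
$$
M^\nu_a\,h_1[a]=\sum_j\Big\{xM^{\nu+1}_{a\setminus j}\,h_0[a\cup a_j]+a_jM^\nu_{a\setminus j}\,h_1[a\cup a_j]\Big\}. \tag{15}
$$

*Proof.* By continuity we may take the $a_j$ distinct. Let $r_i$ be the polynomial of degree less than $N$ that interpolates $h_i$ at $a$, so that $h_i(y)=r_i(y)+p_a(y)\,h_i[a\cup y]$. Then
$$
r_1=(1+\partial_y)r_0+\sum_jh_0[a\cup a_j]\,p_{a\setminus j},
$$
$$
xr_0=(y+y\partial_y+\nu+1)r_1-h_1[a]\,p_a+\sum_ja_jh_1[a\cup a_j]\,p_{a\setminus j}.
$$
Indeed, in each line both sides have degree less than $N$, and they agree at every $a_j$ by Eq. (6). Apply $x\ell_{\nu+1}$ to the first line and $\ell_\nu$ to the second, and add. By Eq. (11) the terms containing $r_0$ and $r_1$ cancel. ∎

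In the next statement, the index $\nu+1$ refers to the matrix obtained by appending to $K$ one more diffusing row, initially zero.

**Theorem 2.** *For every initial condition and $t>0$, the zeros $x_1<\dots<x_N$ of $M_a^\nu$ strictly interlace the $N-1$ positive zeros of $Q_a^{\nu+1}$. The function*
$$
W(s)=\varrho_a^\nu(s)+\varrho_a^{\nu+1}(s)+(2\nu+1)\int_0^s\big[\varrho_a^{\nu+1}(r)-\varrho_a^\nu(r)\big]\frac{dr}r
$$
*has exactly $N$ local maxima on $(0,\infty)$, at the points $s=\sqrt{x_k}$.*

*Proof.* Use Eq. (15) with $h_i=k_{\nu+i}$ and take Cauchy transforms. By Eq. (3),
$$
M^\nu_a\Theta_a^{\nu+1}=1+\sum_j\Big\{zM^{\nu+1}_{a\setminus j}\Theta^\nu_{a\cup a_j}+a_jM^\nu_{a\setminus j}\Theta^{\nu+1}_{a\cup a_j}\Big\}.
$$
At $z=x_k$, writing $M'=(M_a^\nu)'(x_k)$, this becomes
$$
-\frac1{M'\Theta_a^{\nu+1}}=\sum_j\Big\{x_k\frac{M^{\nu+1}_{a\setminus j}}{M'}\frac{\Theta^\nu_{a\cup a_j}}{\Theta_a^{\nu+1}}+a_j\frac{M^\nu_{a\setminus j}}{M'}\frac{\Theta^{\nu+1}_{a\cup a_j}}{\Theta_a^{\nu+1}}\Big\}.
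$$
If some $a_j>0$, the right side has negative imaginary part by Lemmas 1 and 2. The imaginary part of the left side is a positive multiple of $-M'Q_a^{\nu+1}(x_k)$. Hence
$$
M'\,Q_a^{\nu+1}(x_k)>0. \tag{16}
$$
For $a=0$, Eq. (16) follows from Lemma 1, because $Q_a^{\nu+1}$ has the sign of $M^{\nu+1}_{a\setminus j}$. The sign of $M'$ alternates with $k$, so $Q_a^{\nu+1}$ vanishes between consecutive $x_k$. This accounts for all its positive zeros.

Let $f,g$ be as in Sec. III A, and let $\hat f,\hat g$ be the same functions with index $\nu+1$. By Eqs. (8) and (9), appending $a_n$ changes $M^\nu Q^{\nu+1}$ by
$$
\hat g(x-x\partial_x-\nu-1)\hat f-f(x+x\partial_x-\nu)g=-(x\partial_x-\nu)(fg)-(x\partial_x+\nu+1)(\hat f\hat g),
$$
where we used $\hat f=f-f'$ and $g=\hat g+\hat g'$. Summing over $n$ and putting $x=s^2$ gives $dW/ds=-4M_a^\nu Q_a^{\nu+1}$. By Eq. (16), the $2N-1$ simple zeros of this derivative are maxima at the $\sqrt{x_k}$ and minima in between. ∎

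The extra row matters. For $N=10$, $\nu=0$, $t=1$ and all $a_j=9$, numerical evaluation of Eq. (1) places the first zero of $Q_a^\nu$ at $0.644$, to the left of the first zero $0.655$ of $M_a^\nu$.

### B. Their height

**Theorem 3.** *Let $N\ge1$, $\nu\ge0$ and $t>0$. For every initial condition and every $x>0$ there is an $x_0\in(0,x]$ such that*
$$
\sqrt x\,\rho_a(x)\le\sqrt{x_0}\,\rho_0(x_0),
$$
*with $\rho_0$ given by Eq. (5). In particular,*
$$
\sup_s\varrho_a(s)\le\sup_s\varrho_0(s),\qquad \sup_x\rho_a(x)\le\sup_x\rho_0(x).
$$

The mean number of singular values in any interval $I$ is thus at most $|I|\sup\varrho_0$. The case $K(0)=0$ shows that no smaller constant is possible.

*Proof.* We first reduce to an initial condition with a single degenerate eigenvalue, and then move this eigenvalue to the origin.

*Reduction to a degenerate initial condition.* Fix $x$. We claim that the supremum of $\rho_c(x)$ over all lists $c$ of nonnegative numbers, of length at most $N$, is attained. Order the entries increasingly. We have
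$$
|M_{c_1,\dots,c_{n-1}}(x)|\le C\prod_{i<n}(1+c_i),\qquad Q_{c_1,\dots,c_n}(x)=\frac1{2\pi i}\oint\frac{k_\nu(y,x)\,dy}{\prod_{i\le n}(y-c_i)},
$$
where the contour runs at distance one from $[0,\infty)$. On it $k_\nu$ decays exponentially and $(1+c_i)/|y-c_i|\le2+|y|$. The $n$th term of Eq. (2) is therefore $O(1/(1+c_n))$, uniformly in $c$. Entries that escape to infinity drop out of the sum, which proves the claim.

Choose a maximizing list $c$ of the smallest possible length $n\ge1$. By Eq. (4) and minimality, $M_{c\setminus j}(x)\ne0$ for every $j$. Suppose that $c$ has an entry $b>0$. The derivative with respect to this entry vanishes, so $Q_{c\cup b}(x)=0$. By Eq. (4) again, all lists obtained by deleting one entry of $c\cup b$ have the same density at $x$. We may thus replace any entry of $c$ by $b$ and still have a maximizer of length $n$.

Repeating this step, we are left with two cases. Either $c$ consists of zeros, or it consists of $n$ copies of some $b>0$ and $Q_{c\cup b}(x)=0$. The terms of Eq. (5) are nonnegative, so $\rho_0$ grows with $N$. This settles the first case, with $x_0=x$. It also allows us to rename $n$ as $N$ in the second.

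*Moving the degenerate eigenvalue.* Let $m_n$ and $\hat m_n$ denote $M^\nu$ and $M^{\nu+1}$ for $n$ copies of $b$. The functions $Q^\nu$ and $Q^{\nu+1}$ for $n+1$ copies are
$$
q_n=\frac1{n!}\partial_b^nk_\nu(b,x),\qquad \hat q_n=(1+\partial_b)q_n=q_n+(n+1)q_{n+1}.
$$
We must study $\rho=\sum_{n<N}m_nq_n$ at a zero of $q_N$.

By Lemma 1, the positive zeros of $q_N$ form $N$ smooth curves $x(b)$, defined for all $b\ge0$. On such a curve the Cauchy transform $\Theta$ of $q_N$ is real and nonzero. Parts (i) and (ii) of Lemma 2 give $q_{N+1}/\Theta>0$ and $q_N'/\Theta<0$, the latter being strict because the zero is simple. Hence $dx/db>0$. Also $\partial_b\rho=Nm_{N-1}q_N=0$ on the curve. It therefore suffices to prove that
$$
(\sqrt x\,\rho)'<0\quad\text{on the curve}, \tag{17}
$$
for then $\sqrt x\rho$ decreases along it, and $x_0=x(0)$ has the required property.

On the curve, put
$$
w=\frac bx\frac{dx}{db}\ge0,\qquad E=xq_N'\ne0 .
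$$
Then $b\hat q_N=-wE$, and Eq. (9) gives $q_{N-1}=\hat q_{N-1}=(1+w)E$. Equation (15) becomes $(1+w)m_N=-Nw\,m_{N-1}$. By Lemma 1, $m_N$ and $m_{N-1}$ have no common zero, so $m_{N-1}\neq0$. We may thus define, near the curve,
$$
\mu=\frac{\hat m_{N-1}}{m_{N-1}},\qquad u=N+\frac{m_N}{m_{N-1}}, \tag{18}
$$
and on the curve $u=N/(1+w)$. Equation (13) now reads $(x\rho)'=NEm_{N-1}w$.

To compute $\rho'$, let $\tilde q_n=q_n+q_n'$. Equations (6), (7), (8) and (11) give
$$
q_n'=\tilde q_n-q_n=-(n+1)\tilde q_{n+1},\qquad m_n'=m_n-\hat m_n=n\hat m_{n-1}. \tag{19}
$$
Therefore $(m_nq_n)'=n\hat m_{n-1}\tilde q_n-(n+1)\hat m_n\tilde q_{n+1}$. The sum telescopes to $\rho'=-N\hat m_{N-1}\tilde q_N$, so that $x\rho'=-NEm_{N-1}\mu$ on the curve. Taking the difference and the sum of $(x\rho)'$ and $x\rho'$, we get
$$
\rho=NEm_{N-1}(w+\mu),\qquad 2\sqrt x\,(\sqrt x\rho)'=NEm_{N-1}(w-\mu).
$$
We show in the Appendix that
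$$
\mu>w\quad\text{for all }b\ge0. \tag{20}
$$
Since $\rho\ge0$, it follows that $Em_{N-1}>0$, and Eq. (17) holds. ∎

### C. The Hermitian ensemble

Let $H(t)$ be a complex Hermitian $N\times N$ Brownian motion with $\langle|H_{ij}(t)-H_{ij}(0)|^2\rangle=t$, and let $a$ now be the spectrum of $H(0)$.

**Theorem 4.** *For every deterministic $H(0)$ and $t>0$, the mean eigenvalue density $\rho_a$ of $H(t)$ has exactly $N$ local maxima. They are the zeros of $\langle\det(x-H(t))\rangle$. Moreover $\max\rho_a\le\max\rho_0$, where $\rho_0$ is the GUE density with the same $N$ and $t$.*

*Proof.* Equations (1)–(4) hold on the real line, with $\mathcal L=\frac12\partial_x^2$ and $k$ the Gaussian kernel [6,9]. The statements of Lemma 1 that do not involve $\nu+1$, and Lemma 2(i), hold with $\mathbb R$ in place of $(0,\infty)$; see the Appendix.

At $t=1$ we have $M_{a\cup b}=(x-\partial_x-b)M_a$ and $Q_a=(x+\partial_x-b)Q_{a\cup b}$. Telescoping as in Sec. III A gives the factorization $\rho'=-MQ$ of [6]. Translation invariance gives $\rho'=-\sum_j\partial_{a_j}\rho$. By Eqs. (4) and (3),
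$$
M_a\Theta_a=1+\sum_jM_{a\setminus j}\Theta_{a\cup a_j}.
$$
At a zero of $M_a$, divide by $M_a'\Theta_a$ and take imaginary parts, as in Theorem 2. We find $M_a'Q_a>0$, that is, $\rho''<0$. The $N-1$ zeros of $Q_a$ lie between those of $M_a$ and are minima. There are no other critical points.

For the height, repeat the reduction step of Theorem 3, ordering the entries by absolute value and using the contour $\operatorname{Im}y=\pm1$. The entries now range over $\mathbb R$, so there is no boundary case. Thus $\rho_a(x)$ is at most the density for $n\le N$ copies of some real $b$. This is the GUE density of size $n$ at $x-b$, which is at most the one of size $N$, being a partial sum of the same nonnegative terms. ∎

In the normalization of [4], the density of states is therefore at most $1/\pi+o(1)$ as $N\to\infty$, uniformly over all initial matrices, bounded or not.

## V. Conclusions

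The two averages studied in [1] control the exact level density at every size and for every initial condition. Their product is the Jacobian of an injective characteristic map. Their zeros locate the peaks, which are those of the density itself for Hermitian matrices and those of the combination $W$ for Wishart matrices. They also give the derivative of the density with respect to each initial eigenvalue, and this led to the result that the zero initial condition produces the highest peak.

All our proofs use the determinantal structure of the complex ensembles, and we make no claim for real or quaternionic matrices. We have also not determined the number of local maxima of a single Wishart density.

## Appendix

**Counting zeros.** The zero counting arguments below are standard for multiple orthogonal polynomials (compare [7]). Let $\nu>-1$ be real. For a list $c$ of length $n$, let $V_c$ be the $n$-dimensional real space spanned by the functions $Q$ of its nonempty sublists. We claim:

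(C) *A nonzero $R\in V_c$ has at most $n-1$ positive zeros, counted with multiplicity.*

Indeed,
$$
R(x)=x^\nu e^{-x}\sum_{m\ge0}\frac{\gamma(y^me^{-y})}{m!\,\Gamma(m+\nu+1)}\,x^m,
$$
where $\gamma$ is a combination of values and derivatives at the points of $c$. Suppose that $0$ occurs $d$ times in $c$. For $m\ge d$, the number $\gamma(y^me^{-y})$ is an exponential polynomial in $m$ with $n-d$ coefficients. It either vanishes identically or has at most $n-d-1$ real zeros. The whole sequence thus has at most $n-1$ sign changes, and (C) follows from Descartes' rule for power series [14].

For the Gaussian kernel, $e^{x^2/2}R$ is itself an exponential polynomial with $n$ coefficients, so (C) holds on $\mathbb R$. The parts of Lemmas 1 and 2 used in Theorem 4 rely only on (C) and orthogonality.

**Proof of Lemma 1.** Orthogonality forces $Q_a$ to change sign at least $N-1$ times, and (C) gives the first statement.

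For real $\alpha$, the polynomial $f=M_a-\alpha M_{a\setminus j}$ is orthogonal to $V_{a\setminus j}$, because $p_{a\setminus j}$ divides $e^{\mathcal L}f$. Suppose that $f$ has only $i\le N-2$ sign changes on $(0,\infty)$. Take a sublist $c$ of $a\setminus j$ of length $i+1$, and a nonzero $R\in V_c$ vanishing at these points. By (C), $R$ changes sign exactly there, so $\int fR\ne0$, a contradiction. Hence $f$ has at least $N-1$ sign changes, and so it has $N$ simple real zeros. The zeros of $M_a=\langle\prod_i(x-\lambda_i)\rangle$ are positive because the $\lambda_i$ are.

No nontrivial combination of $M_a$ and $M_{a\setminus j}$ has a double zero. Their Wronskian $M_a'M_{a\setminus j}-M_aM_{a\setminus j}'$ therefore keeps on $\mathbb R$ the positive sign it has at infinity. This gives the sign of $M^\nu_{a\setminus j}$.

Now put $g=M^\nu_{a\setminus j}$ and $U=M^{\nu+1}_{a\setminus j}=g-g'$. By Eq. (8),
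$$
\frac{M^\nu_a}U=z-\nu-1-\frac{zU'}U-a_j\frac gU .
$$
The function $g/U=1/(1-g'/g)$ has nonpositive imaginary part in the upper half plane, so its residues are nonnegative. The residues of $zU'/U$ are the zeros $\eta_i>0$ of $U$. Hence $M_a^\nu/U=z+\text{const}-\sum_ic_i/(z-\eta_i)$ with all $c_i>0$. Every $\eta_i$ is a pole, and the derivative is positive elsewhere on $\mathbb R$. This gives the sign of $U$. ∎

**Proof of Lemma 2.** We prove (i) for all real $\nu>-1$. Let $R$ be a nonzero real combination of $Q_a$ and $Q_{a\cup b}$. It is orthogonal to polynomials of degree at most $N-2$. Suppose that its Cauchy transform vanishes at $\zeta\in\mathbb H$.

If $\zeta$ is not real, the transform also vanishes at $\bar\zeta$, and $R/|x-\zeta|^2$ is orthogonal to polynomials of degree at most $N$. If $\zeta>0$, then $R(\zeta)=0$, and $R/(x-\zeta)$ is orthogonal to polynomials of degree at most $N-1$. In both cases $R$ has at least $N+1$ positive zeros with multiplicity, contradicting (C).

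So $\Theta_a\ne0$, and $\Theta_{a\cup b}/\Theta_a$ is never real on the connected set $\mathbb H$. It behaves as $1/z$ when $z\to i\infty$, which fixes the sign.

For (ii), take first real $\nu>0$. Equations (9) and (10) give
$$
1+\frac{(\Theta_a^\nu)'}{\Theta_a^\nu}=\frac{\Theta_a^{\nu-1}}{\Theta_a^\nu}=\Big(1+\sum_j\frac{\Theta^{\nu-1}_{a\cup a_j}}{\Theta^{\nu-1}_a}\Big)^{-1}.
$$
By (i), $\operatorname{Im}(\Theta'/\Theta)\ge0$ in the upper half plane, and this persists as $\nu\downarrow0$. For integer $\nu\ge0$, $\Theta$ is the average of a quantity of fixed sign on the negative axis, so $\Theta'/\Theta$ is real and analytic there. Since $-\Theta'/\Theta\sim N/z$ at $i\infty$, the Nevanlinna representation gives (ii).

For (iii), put $c=a\cup b$. Equations (9) and (10) give
$$
\frac{\Theta_a^{\nu+1}}{\Theta_c^\nu}=z-\nu+\frac{z(\Theta_c^\nu)'}{\Theta^\nu_c}-b\Big(1+\sum_i\frac{\Theta^\nu_{c\cup c_i}}{\Theta^\nu_c}\Big).
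$$
This is nonzero by (i), and its imaginary part is nonnegative by (i) and (ii). ∎

**Proof of Eq. (20).** For $N=1$ this inequality is an instance of a bound of Amos on ratios of Bessel functions [15]. For general $N$ we rule out a first crossing.

Equations (8) and (11) give
$$
x\hat m_n'=(x-\nu-1)\hat m_n-m_{n+1}-bm_n,\qquad x\hat m_n=m_{n+1}+(b+n+\nu+1)m_n+bn\,m_{n-1}.
$$
We combine these with Eq. (19), and with $\partial_bm_n=-nm_{n-1}$ and $\partial_b\hat m_n=-n\hat m_{n-1}$. The ratios (18) then obey
$$
\begin{aligned}
x\partial_x\mu&=x\mu^2-b-(\nu+1)\mu+N-u, &\quad \partial_xu&=N-u+u\mu,\\
b\partial_b\mu&=x\mu^2-b-(u+\nu)\mu, & b\partial_bu&=-bu+(N-u)(u+\nu-x\mu).
\end{aligned} \tag{21}
$$

On the curve, $Z=u(1+\mu)-N$ equals $u(\mu-w)$, and $u>0$. At $b=0$ we have $w=0$ and $m_N=0$, so $\mu>0$ by Lemma 1, and $Z>0$. Suppose that $Z$ has a first zero at some $b>0$. There $dZ/db\le0$, $\mu=w>0$ and $N-u=u\mu$. Put $Y=x\mu-b/\mu$. Along the curve $b\,d/db=b\partial_b+wx\partial_x$, so Eq. (21) gives
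$$
b\frac{dZ}{db}=u\mu\,\big[\,2(1+\mu)Y+\mu(2u-1)\,\big]. \tag{22}
$$
We show that the bracket is positive, using two lower bounds on $Y$.

First, $\mu=1-m_{N-1}'/m_{N-1}$ and $m_{N-1}$ has only real zeros, so $\partial_x\mu\ge0$. By Eq. (21),
$$
Y\ge\nu+1-u. \tag{23}
$$

Second, an integration by parts shows that
$$
h_i(y)=(-1)^i\int_0^\infty\xi^{\nu+i-1}e^{-y(1+\xi)-x/\xi}\,d\xi,\qquad i=0,1,
$$
is another solution of Eq. (6) for $y>0$. Consider the probability density proportional to $\xi^{\nu-1}(1+\xi)^Ne^{-b\xi-x/\xi}$ on $(0,\infty)$. Let $A$, $B$ and $\theta$ be the means of $\xi$, $1/\xi$ and $\xi/(1+\xi)$. Then
$$
x\mu=bA+(u-N)\theta,\qquad bA=xB+\nu+N\theta .
$$
The first relation is Lemma 3 for these $h_i$ and $N$ copies of $b$. The second follows by integrating the derivative of $\xi^\nu(1+\xi)^Ne^{-b\xi-x/\xi}$.

Together they give $x\mu=xB+\nu+u\theta$. Hence $\mu>B$, while $B>1/A$ by Jensen's inequality. Since $N-u=u\mu$, the first relation also gives $b/\mu=(x+u\theta)/A$. Therefore
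$$
Y>\nu-u\theta\Big(\frac1A-1\Big). \tag{24}
$$

If $\mu\le1$, then $A>1$, so $Y>0$. Also $u=N/(1+\mu)\ge\frac12$, and the bracket in Eq. (22) is positive.

If $\mu>1$, we have $\theta(1/A-1)\le(\mu-1)/(\mu+1)$. This is clear for $A\ge1$. For $A<1$ it follows from Jensen's inequality $\theta\le A/(1+A)$ and from $A>1/\mu$. Adding Eqs. (23) and (24) now gives
$$
2Y>2\nu+1-\frac{2u\mu}{1+\mu}.
$$
The bracket thus exceeds $(2\nu+1)(1+\mu)-\mu$, which is positive.

In both cases $dZ/db>0$, a contradiction. So $Z>0$ for all $b\ge0$, which is Eq. (20). ∎
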